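\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}

\title{Matching with Nonnegative Weights Attains the Efficiency Bound\\ under Minimal H\"older Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching on many covariates is biased, and matching on the propensity score is in general inefficient. This paper shows that nonnegative weights are not the cause of this trade-off. We assume covariates in $[0,1]^d$, unconfoundedness, strict overlap, bounded conditional fourth moments and nondegenerate outcome noise. We first prove that any matching rule in which controls only compete with one another has worst-case bias of order at least $N^{-2/d}$, already for logistic propensity scores and quadratic outcomes. This covers every nonnegative kernel and bandwidth chosen from the covariates. We then construct a rule that imputes each missing outcome by a convex combination of observed outcomes, with weights that do not use the outcomes. Suppose the propensity score and the outcome regressions have H\"older smoothness $\alpha>0$ and $\gamma\ge0$. If $\alpha+\gamma>d/2$, the rule attains the nonparametric efficiency bounds for the average treatment effect (ATE) and the average treatment effect on the treated (ATT), uniformly over the model when $\gamma>0$. The covariate distribution on the cube is arbitrary, and the rule does not depend on $\alpha$ or $\gamma$. If $\alpha+\gamma\le d/2$, no estimator has the efficient normal limit uniformly. In particular, with a logit or probit score the rule is efficient without sufficient dimension reduction and without any smoothness of the outcome regressions. The results are asymptotic.
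\end{abstract}

\section{Introduction}

In an observational study each unit reveals only one of its two potential outcomes. Matching fills in the other with an average of outcomes from similar units in the opposite arm. The weights are nonnegative, so no imputed value leaves the range of the data. They are also fixed before the outcomes are seen, so one matched design serves every outcome. It is natural to ask how much statistical accuracy these properties cost.

For the standard procedures the cost is substantial. Matching on the covariates has a bias that dominates the sampling error once there are more than a few continuous covariates (Abadie and Imbens, 2006). Jin (2026) is a recent study of when inexact matching supports inference without adjustment. Matching on a correctly modelled propensity score restores the $N^{1/2}$ rate (Rosenbaum and Rubin, 1983; Heckman et al., 1998; Abadie and Imbens, 2016), but it discards information. He and Han (2023), for nearest neighbors, and Ding et al.\ (2025), for kernel matching, show that it reaches the efficiency bound of Hahn (1998) when the conditional means and variances of the outcomes depend on the covariates only through the score. Ding et al.\ also obtain efficiency for an augmented estimator under a multiple-index model. Both of their routes require sufficient dimension reduction. Their paper is our starting point: we ask when matching can be efficient with no such structure.

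Existing answers need considerable smoothness. Regression-adjusted matching is efficient when the outcome regression has more than $d/2$ derivatives and is estimated well (Lin et al., 2023). Local polynomial matching, which uses signed weights, reaches the parametric rate at a similar level of smoothness (Holzmann and Meister, 2024; Viel, 2026). Chan et al.\ (2016) and Wang and Zubizarreta (2023) obtain efficiency with balancing and matching weights when the nuisance functions are well approximated by a sieve of low dimension.

Outside matching, less smoothness is known to suffice. Let $\alpha$ and $\gamma$ be the H\"older exponents of the propensity score and the outcome regression. Robins et al.\ (2009) show that $N^{1/2}$-consistency requires $\alpha+\gamma\ge d/2$. Higher-order influence functions give efficiency when $\alpha+\gamma>d/2$ and the covariate density has some smoothness (Robins et al., 2008). Liu et al.\ (2017) remove the smoothness of the density by using $U$-statistics of diverging order, under boundedness conditions on the density or on the Gram matrix of a sieve. Newey and Robins (2018) and McClean et al.\ (2024) obtain fast remainder rates by fitting the two nuisance functions on separate samples, and reach the threshold for the expected conditional covariance. These procedures are not constructed as matching rules.

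This paper makes three contributions, for bounded covariates under strict overlap and the moment conditions of Assumption~\ref{a1}. First, we identify what limits conventional matching. If making one more control available never increases the use of another, the worst-case bias is of order at least $N^{-2/d}$, whatever the kernel, bandwidth or metric. Second, we show that an asymptotically vanishing change to the weights of a stratified match removes this limit. The resulting estimators of the ATE and ATT are efficient whenever $\alpha>0$ and $\alpha+\gamma>d/2$. The covariates need not have a density, and $d$ can be replaced by the covering dimension of their support. To our knowledge, efficiency in this whole range for an arbitrary covariate distribution was not known for any estimator. Third, we adapt the argument of Robins et al.\ (2009) to show that uniform efficiency is impossible when $\alpha+\gamma\le d/2$, equality included. Hence, on H\"older classes with positive exponents, matching is uniformly efficient exactly when some estimator is.

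Section~\ref{s2} sets up the notation and defines the matching rule. Section~\ref{s3} states the results and gives variance estimators. Section~\ref{s4} concludes. All proofs are in Appendix A.

\section{Basic Notation and Concepts of Doubly Stochastic Matching}\label{s2}

We observe independent copies $(Y_i,W_i,X_i)$, $i=1,\dots,N$, of $(Y,W,X)$, where $W\in\{0,1\}$, $Y=Y(W)$ and $X\in[0,1]^d$. The dimension $d$ is fixed. Write
\[
p(x)=\Pr(W=1\mid X=x),\quad \mu_w(x)=E\{Y(w)\mid X=x\},\quad \sigma_w^2(x)=\Var\{Y(w)\mid X=x\},
\]
and $\pi=\Pr(W=1)$. The ATE is $\tau=E\{Y(1)-Y(0)\}$ and the ATT is $\tau_t=E\{Y(1)-Y(0)\mid W=1\}$. Fix constants $0<\eta<1/2$ and $L\ge2^d$.

\begin{assumption}\label{a1}
(i) $W\perp\{Y(0),Y(1)\}\mid X$. (ii) $\eta\le p(X)\le1-\eta$. (iii) $E\{Y(w)^4\mid X\}\le L$ and $\sigma_w^2(X)\ge1/L$ for $w=0,1$.
\end{assumption}

For $s>0$, let $\cH^s$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\cH^0$ consist of all measurable functions bounded by $L$. Dyadic cubes are taken half-open.

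\begin{assumption}\label{a2}
For some $\alpha>0$, $\gamma\ge0$ and $1\le d_0\le d$: (i) $p\in\cH^\alpha$ and $\mu_0,\mu_1\in\cH^\gamma$; (ii) for each $h=1,\frac12,\frac14,\dots$, the support of $X$ meets at most $Lh^{-d_0}$ dyadic cubes of side $h$.
\end{assumption}

With $d_0=d$, part (ii) holds for every distribution on the cube. A smaller $d_0$ is available when some covariates take finitely many values or the support is a lower-dimensional set. Let $\cP(\alpha,\gamma,d_0)$ be the class of laws satisfying both assumptions.

A \emph{matching rule} is an array $\omega_{ij}\ge0$, computed from the covariates, the treatments and possibly independent random numbers, such that $\omega_{ij}=0$ when $W_j=W_i$ and $\sum_j\omega_{ij}=1$. It imputes
\[
\hat Y_i(W_i)=Y_i,\qquad \hat Y_i(1-W_i)=\sum_j\omega_{ij}Y_j .
\]
With $N_1=\sum_iW_i$, the matching estimators are
\begin{equation}\label{est}
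\hat\tau=\frac1N\sum_{i=1}^N\{\hat Y_i(1)-\hat Y_i(0)\},\qquad
\hat\tau_t=\frac1{N_1}\sum_{i=1}^NW_i\{Y_i-\hat Y_i(0)\}.
\end{equation}
If an arm is empty we set $\omega_{ij}=0$ and $\hat\tau_t=0$.

Write $\hat Y_i(w)=\sum_j\Omega_{ij}Y_j$. The rows of $\Omega$ sum to one. Given the covariates, $\sum_i\hat Y_i(w)$ is unbiased for $\sum_i\mu_w(X_i)$, for every $\mu_w$, exactly when the expected column sums also equal one. The rule below keeps the row sums exact and makes the expected column sums nearly one. In this approximate sense we call it \emph{doubly stochastic}.

Let $r=\lfloor d/2\rfloor$. Let $\phi(x)\in\mathbb R^D$ list the monomials of degree at most $r$, with the constant first, and put $\phi_i=\phi(X_i)$ and $J=\operatorname{diag}(0,1,\dots,1)$. For a set $S$ of units, define
\[
G_S=\sum_{j\in S}\phi_j\phi_j^\top+N^{-2}J,\qquad H^S_{ij}=\phi_i^\top G_S^{-1}\phi_j\quad(j\in S).
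\]
The matrix $G_S$ is invertible when $S$ is nonempty. Its first column is $\sum_{j\in S}\phi_j$, so $\sum_{j\in S}H^S_{ij}=1$. For $N\ge8$, set
\[
\ell=\log N,\qquad K=\lceil\ell^2\rceil,\qquad m=\ell^8,\qquad n_*=\lceil4Dm\ell\rceil .
\]

\paragraph{Step 1: blocks.} Go through the dyadic lengths $h\in(1/(2N),N^{-1/(4d)}]$ in increasing order. While some dyadic cube of side $h$ contains at least $n_*$ unassigned units, let $S$ be the first $n_*$ of them. As long as some $i\in S$ has leverage $H^S_{ii}>1/m$, remove the first such unit from $S$ and recompute the leverages. Declare the remaining set a block $B$, with $h_B=h$. The removed units stay unassigned. Units that are unassigned at the end are called \emph{leftover}.

\paragraph{Step 2: odds.} Give each unit an independent uniform label in $\mathbb Z/K\mathbb Z$. This splits each block $B$ into folds $F_a$. The rest of the construction is carried out in each block and for each arm $w$. Put $A_i=\mathbf 1(W_i=w)$, and call the units with $A_i=1$ donors and the others recipients. Let $\hat q_i^{(b)}$ be the truncation to $[0,1]$ of $\tilde q_i^{(b)}=\sum_{j\in F_b}H^{F_b}_{ij}A_j$. For $i\in F_a$, define
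\begin{equation}\label{odds}
\hat o_i=\sum_{k=1}^{K-2}\prod_{l=1}^k\bigl(1-\hat q_i^{(a+l)}\bigr),\qquad u_i=1-A_i-A_i\hat o_i .
\end{equation}

\paragraph{Step 3: transfer.} Let $T_a$ be the set of donors in $F_a$. For $j\in T_a$, define
\begin{equation}\label{kappa}
\kappa_j=\hat o_j+c_j,\qquad c_j=\sum_{i\in F_{a+1}}u_iH^{T_a}_{ij}.
\end{equation}

\paragraph{Step 4: imputation.} The block \emph{succeeds} if every $T_a$ is nonempty and every $\kappa_j$ is positive. In that case each of its recipients gets
\begin{equation}\label{imp}
\hat Y_i(w)=\hat m_{w,B}=\frac{\sum_{j\in B:\,W_j=w}\kappa_jY_j}{\sum_{j\in B:\,W_j=w}\kappa_j}.
\end{equation}
Recipients that are leftover or lie in an unsuccessful block get the mean outcome of arm $w$.

\medskip
This is a matching rule for every data set, and it uses none of $\alpha,\gamma,d_0,\eta,L$. Formula \eqref{imp} is kernel matching with a block kernel and one multiplier for each donor. The multiplier starts from the odds of being a recipient. The imbalance that this leaves in one fold is then passed to the donors of another fold, whose treatments played no part in creating it.

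Three ingredients are borrowed. The removal of high-leverage points follows Dunagan and Vempala (2004). The estimation of an inverse by a series of independent products goes back to von Neumann and Ulam (Forsythe and Leibler, 1950). The use of separate samples to obtain a product bias is due to Newey and Robins (2018). Indeed, Step 3 is the dual form of a cross-fitted local polynomial adjustment. Step 1 is what makes the resulting weights positive, and the adjustment accurate, for every configuration of the covariates.

\section{Asymptotic Properties of the Matching Estimators}\label{s3}

We begin with the limit on conventional rules. Let $U_j=\sum_i\omega_{ij}$ be the total use of unit $j$. Call a rule \emph{monotone} if moving one unit from the treated arm to the control arm, with the covariates and random numbers fixed, never increases $U_j$ for any other control $j$.

Kernel matching is monotone for any nonnegative kernel array computed from the covariates alone, with the nearest neighbor used when a window is empty. This is because the move deletes one recipient and enlarges the denominators of the others. Matching to $M$ nearest neighbors, in any metric computed from the covariates and with a fixed order for ties, is also monotone.

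\begin{theorem}\label{t1}
Consider the unconfounded models in which $X$ is uniform on $[0,1]^d$,
\[
\operatorname{logit}p(x)=\beta_0+\sum_{k=1}^d\beta_kx_k,\quad\beta\in[-1,1]^{d+1},\qquad
\mu_1=0,\qquad\mu_0\in\{x_1,\dots,x_d,\|x\|^2/2\},
\]
and the outcome errors are independent standard normal. There are $c>0$ and $N_0$, depending only on $d$, such that for $N\ge N_0$ every monotone matching rule has $|E\hat\tau-\tau|\ge cN^{-2/d}$ in at least one of these models.
\end{theorem}

\begin{remark}
No monotone rule therefore has uniformly negligible bias on the $N^{-1/2}$ scale when $d\ge4$. The order $N^{-2/d}$ appears for nearest neighbors in Abadie and Imbens (2006). Testing with linear and quadratic functions is the device of Korovkin (1960) for positive operators, applied here to the derivative of the bias in the propensity score. Matching on an estimated score is not covered, because refitting makes the metric depend on the treatments.
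\end{remark}

From now on $\hat Y_i(w)$, $\hat\tau$ and $\hat\tau_t$ refer to the rule of Section~\ref{s2}. Let $p_1=p$ and $p_0=1-p$, and define
\[
\psi_{w,i}=\mu_w(X_i)+\frac{\mathbf 1(W_i=w)\{Y_i-\mu_w(X_i)\}}{p_w(X_i)},\qquad
R_w=\frac1N\sum_{i=1}^N\{\hat Y_i(w)-\psi_{w,i}\}.
\]
Thus $R_w$ is the difference between matching and an oracle that knows both nuisance functions.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, the following hold for $w=0,1$ and $N\ge N_0$, where $C$ and $N_0$ depend only on $(d,d_0,\alpha,\gamma,\eta,L)$.
\begin{itemize}
\item[(i)] If $\gamma>0$, then
\[
(ER_w^2)^{1/2}\le C\Bigl\{N^{-(\alpha+\gamma)/d_0}\log^{11}N+\frac1{\sqrt N\log N}\Bigr\}.
\]
\item[(ii)] If $\gamma=0$, the same bound holds with $N^{-1/2}$ as the last term. If also $\alpha>d_0/2$, then $N\,ER_w^2\to0$ for each fixed law.
\end{itemize}
\end{theorem}

\subsection{Comparison with semiparametric efficiency bounds}

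When the propensity score is unrestricted, the bounds of Hahn (1998) are
\begin{align*}
V&=E\Bigl[\frac{\sigma_1^2(X)}{p(X)}+\frac{\sigma_0^2(X)}{1-p(X)}+\{\mu_1(X)-\mu_0(X)-\tau\}^2\Bigr],\\
V_t&=\frac1{\pi^2}E\Bigl[p(X)\sigma_1^2(X)+\frac{p(X)^2\sigma_0^2(X)}{1-p(X)}+p(X)\{\mu_1(X)-\mu_0(X)-\tau_t\}^2\Bigr].
\end{align*}

\begin{theorem}\label{t3}
Suppose that Assumptions \ref{a1} and \ref{a2} hold with $\alpha+\gamma>d_0/2$. Then
\begin{itemize}
\item[(i)] $\sqrt{N/V}\,(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,1)$;
\item[(ii)] $\sqrt{N/V_t}\,(\hat\tau_t-\tau_t)\xrightarrow{d}\mathcal N(0,1)$.
\end{itemize}
Both estimators are asymptotically linear with the efficient influence function. If $\gamma>0$, both limits hold in Kolmogorov distance uniformly over $\cP(\alpha,\gamma,d_0)$.
\end{theorem}

The next result shows that the smoothness condition cannot be weakened.

\begin{theorem}\label{t4}
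Let $d_0$ be an integer and $\alpha+\gamma\le d_0/2$. No sequence of estimators satisfies the limit in Theorem \ref{t3}(i) in Kolmogorov distance uniformly over $\cP(\alpha,\gamma,d_0)$. The same is true of the limit in Theorem \ref{t3}(ii).
\end{theorem}

Taking $\alpha=r+1$ and $\gamma=0$ in Theorem~\ref{t3} covers the score model of Ding et al.\ (2025) when the covariates are bounded.

\begin{corollary}
Suppose that $X\in[0,1]^d$, Assumption \ref{a1} holds, and $p(x)=F(\beta_0+x^\top\beta)$, where $F$ has $\lfloor d/2\rfloor+1$ continuous derivatives. Then the limits (i) and (ii) of Theorem \ref{t3} hold.
\end{corollary}

\begin{remark}
The corollary needs no dimension reduction, no density for $p(X)$ and no continuity of $\mu_w$. Neither $F$ nor $\beta$ is estimated. For the ATE, $V$ remains the bound even if $p$ is known. For the ATT, knowledge of $p$ can lower the bound, and our claim concerns $V_t$, which is also the benchmark of Ding et al.
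\end{remark}

The efficient rule still looks like an ordinary match.

\begin{proposition}\label{p1}
Under Assumptions \ref{a1} and \ref{a2}, with probability tending to one uniformly over the class:
\begin{itemize}
\item[(i)] every block succeeds, and at most $CN^{1/4}\log^9N$ units are leftover;
\item[(ii)] the ratio of any two multipliers in the same block and arm is $1+O(\log^{-3/2}N)$;
\item[(iii)] $N^{-1}\sum_{i,j}\omega_{ij}\|X_i-X_j\|\le CN^{-\min(1/d_0,\,3/4)}\log^{10}N$.
\end{itemize}
\end{proposition}

\begin{remark}
Equal multipliers, used in every block that contains a donor, give a monotone rule. By part (ii), the rules in Theorems \ref{t1} and \ref{t3} can thus differ by a vanishing relative change in the weights. Efficiency also does not require many matches for each unit. In a successful block the multipliers sum to the number of recipients. Lay them end to end and give each recipient an interval of length one. This leaves \eqref{est} unchanged. With probability tending to one all multipliers exceed $\eta/2$ (Lemma~\ref{l4}), and each recipient in a block then has at most $2+2/\eta$ donors.
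\end{remark}

\subsection{Consistent variance estimation}

For a unit in a block $B$ that succeeds for arm $w$, let
\[
\hat\psi_{w,i}=\hat m_{w,B}+\mathbf 1(W_i=w)(1+\kappa_i)(Y_i-\hat m_{w,B}).
\]
For all other units let $\hat\psi_{w,i}=\hat Y_i(w)$. With $\hat\pi=N_1/N$, define
\[
\hat V=\frac1N\sum_{i=1}^N(\hat\psi_{1,i}-\hat\psi_{0,i}-\hat\tau)^2,\qquad
\hat V_t=\frac1{N\hat\pi^2}\sum_{i=1}^N(Y_i-\hat\psi_{0,i}-\hat\tau_tW_i)^2 .
\]

\begin{proposition}\label{p2}
Under the conditions of Theorem \ref{t3}, $\hat V/V$ and $\hat V_t/V_t$ tend to one in probability, uniformly over the class if $\gamma>0$.
\end{proposition}

The usual normal confidence intervals are therefore asymptotically valid under the same conditions.

\section{Concluding Remarks}\label{s4}

For bounded covariates under Assumption~\ref{a1}, convex and outcome-free imputation costs nothing to first order. On H\"older classes with positive exponents, a single matching rule is uniformly efficient whenever any estimator is. The bias of conventional matching in high dimensions comes from monotonicity, and no choice of kernel or bandwidth based on the covariates removes it.

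The rule has no bandwidth that must be tuned to the smoothness. Since the blocks have polylogarithmic size, it takes $O(N\log^CN)$ arithmetic operations for fixed $d$. It is nevertheless an asymptotic construction. The powers of $\log N$ were chosen to shorten the proofs and are far too large for realistic samples, and we report no simulations. Practical choices of $K$ and $m$ remain to be studied. We also make no claim that the rate in Theorem~\ref{t2} is optimal when $\alpha+\gamma\le d_0/2$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.
\item Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. \emph{Econometrica} 84, 781--807.
\item Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{J. R. Stat. Soc. B} 78, 673--700.
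\item Ding, C., Li, Z., Gao, W. and Ng, H. K. T. (2025). Estimation of treatment effects based on kernel matching. arXiv:2502.10958.
\item Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.} 68, 335--373.
\item Forsythe, G. E. and Leibler, R. A. (1950). Matrix inversion by a Monte Carlo method. \emph{Math. Tables Aids Comput.} 4, 127--129.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.
\item He, Y. and Han, F. (2023). On propensity score matching with a diverging number of matches. arXiv:2310.14142.
\item Heckman, J. J., Ichimura, H. and Todd, P. (1998). Matching as an econometric evaluation estimator. \emph{Rev. Econ. Stud.} 65, 261--294.
\item Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.
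\item Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.
\item Korovkin, P. P. (1960). \emph{Linear Operators and Approximation Theory}. Hindustan Publishing.
\item Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91, 2187--2217.
\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
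\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 70, 41--55.
\item Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.
\item Wang, Y. and Zubizarreta, J. R. (2023). Large sample properties of matching for balance. \emph{Statistica Sinica} 33, 1789--1808.
\end{list}

\section*{Appendix}
\section*{A. Proof of Main Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Preliminary:}

Throughout, $N$ is large, and $c,C>0$ depend only on $(d,d_0,\alpha,\gamma,\eta,L)$ unless stated otherwise. An event is \emph{negligible} if its probability is at most $Ce^{-c\ell^2}$. A union of $N^C$ such events is negligible. On a negligible event, a variable bounded by $N^C$ contributes less than any power of $1/N$ to its first two moments. We write $g_i=g(X_i)$ and use $\preceq$ for the positive semidefinite order.

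For the upper bounds we may replace $\alpha$ and $\gamma$ by their minima with $r+1$, at the cost of enlarging $L$. If either exponent changes, the new sum still exceeds $d/2$, and the first term in Theorem~\ref{t2} is absorbed by the second. In the lemmas we therefore assume $\alpha,\gamma\le r+1$.

\begin{lemma}\label{l1}
For nonempty $S$, $\|G_S^{-1}\|\le N^C$. Every block satisfies $m\le|B|\le n_*$ and $\max_{i\in B}H^B_{ii}\le1/m$. At most $C\ell^9N^{1/4}$ units are leftover, and for $s>0$,
\begin{equation}\label{sum}
\sum_B|B|h_B^s\le C\ell^{10}N^{1-t},\qquad t=\min(s/d_0,1).
\end{equation}
\end{lemma}

\begin{proof}
The Schur complement of the first entry and Hadamard's inequality give
\[
N^{-2(D-1)}\le\det G_S\le(N+1)^D\le N^{2D}.
\]
Since $\operatorname{tr}G_S\le D(N+1)$, the first claim follows.

Removing $i$ from $S$ multiplies the determinant by $1-H^S_{ii}$, which in Step 1 is less than $e^{-1/m}$. If $n_*-1$ units were removed, we would have $n_*-1\le(4D-2)m\ell$, which is false. The removal therefore stops at a nonempty set $B$ whose leverages are at most $1/m$. With $e_1$ the first unit vector, $1=(e_1^\top\phi_i)^2\le(e_1^\top G_Be_1)H^B_{ii}\le|B|/m$.

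After length $h$ has been processed, each cube of side $h$ holds fewer than $n_*$ unassigned units. Hence at most $Ln_*h^{-d_0}$ units remain. The last length exceeds $N^{-1/(4d)}/2$, which bounds the number of leftover units. The first length is at most $1/N$ and contributes at most $N^{1-s}\le N^{1-t}$ to \eqref{sum}. Each of the $O(\ell)$ later lengths contributes at most
\[
h^s\min(N,Cn_*h^{-d_0})\le h^{s-td_0}N^{1-t}(Cn_*)^t\le C\ell^9N^{1-t}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l2}
Given the covariates, outside a negligible event all blocks and folds satisfy
\begin{equation}\label{fold}
G_{F_a}\succeq\frac{G_B}{2K},\qquad\sum_{i\in F_a}\phi_i\phi_i^\top\preceq\frac{2G_B}K .
\end{equation}
Given covariates and labels for which \eqref{fold} holds, outside a negligible event all blocks and folds satisfy
\begin{equation}\label{don}
G_{T_a}\succeq\frac{\eta\,G_B}{4K}.
\end{equation}
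\end{lemma}

\begin{proof}
Put $z_i=G_B^{-1/2}\phi_i$. Then $\|z_i\|^2\le1/m$ and $\sum_{i\in B}\|z_i\|^2\le D$, so $\sum_{i\in B}\|z_i\|^4\le D/m$. Let $\xi_i$ be independent Bernoulli variables. By Hoeffding's inequality, each entry of $\sum_{i\in B}(\xi_i-E\xi_i)z_iz_i^\top$ exceeds $\ell^{-3}$ in absolute value with probability at most $2e^{-2\ell^2/D}$. Outside a negligible event, therefore,
\[
\pm\sum_{i\in B}(\xi_i-E\xi_i)\phi_i\phi_i^\top\preceq D\ell^{-3}G_B,
\]
and $D\ell^{-3}=o(1/K)$. Taking $\xi_i=\mathbf 1(i\in F_a)$ gives \eqref{fold}. Taking $\xi_i=\mathbf 1(i\in F_a)A_i$, with the labels fixed, gives $G_{T_a}\succeq\eta G_{F_a}-D\ell^{-3}G_B$ and hence \eqref{don}.
\end{proof}

In Lemmas \ref{l3}--\ref{l5} we condition on covariates and labels satisfying \eqref{fold}, and we fix a block $B$ and an arm $w$. The $A_i$ are then independent with means $q_i=p_w(X_i)\in[\eta,1-\eta]$. Put $o_i=(1-q_i)/q_i$ and
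\[
\delta_B(s)=\sqrt\ell\,h_B^s+N^{-1}.
\]
For fixed $s>0$ this is at most a negative power of $N$, because $h_B\le N^{-1/(4d)}$.

\begin{lemma}\label{l3}
Let $S$ be a subset of a fold with $G_S\succeq\eta G_B/(4K)$. Then the following hold for every fold $F_a$.
\begin{itemize}
\item[(a)] For $i\in B$, $\sum_{j\in S}(H^S_{ij})^2\le C\ell^{-6}$. For $j\in S$, $\sum_{i\in F_a}(H^S_{ij})^2\le C\ell^{-6}$. The corresponding sums of absolute values are at most $C\sqrt\ell$.
\item[(b)] The matrix $(H^S_{ij})_{i\in F_a,\,j\in S}$ has operator norm at most $C$.
\item[(c)] If $g\in\cH^s$ with $0\le s\le r+1$, then $|g_i-\sum_{j\in S}H^S_{ij}g_j|\le C\delta_B(s)$ for all $i\in B$.
\end{itemize}
\end{lemma}

\begin{proof}
For $i\in B$ we have $\phi_i^\top G_S^{-1}\phi_i\le4K/(\eta m)\le C\ell^{-6}$. Moreover,
\[
\sum_{j\in S}\phi_j\phi_j^\top\preceq G_S,\qquad\sum_{i\in F_a}\phi_i\phi_i^\top\preceq(8/\eta)G_S .
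\]
These facts give (b) and the bounds on sums of squares. The first diagonal entry of \eqref{fold} shows that a fold has at most $2n_*/K\le C\ell^7$ units. The Cauchy--Schwarz inequality then completes (a).

For (c), a Taylor expansion about a point of the block gives $\theta$ with $\|\theta\|\le C$ and $|g_j-\phi_j^\top\theta|\le Ch_B^s$ on $B$. When $s=0$ take $\theta=0$. By (a), the Taylor remainder contributes at most $C\sqrt\ell\,h_B^s$. The polynomial contributes $N^{-2}\phi_i^\top G_S^{-1}J\theta$. Since $G_S\succeq N^{-2}J^2$, we have $\|G_S^{-1/2}J\|\le N$, so this term is $O(1/N)$.
\end{proof}

\begin{lemma}\label{l4}
For a suitable $C_0$, let $\cE_B$ be the event that \eqref{don} holds for all folds of $B$, that $|\tilde q_i^{(b)}-q_i|\le2\ell^{-2}$ for all $i\in B$ and all $b$, and that $|c_j|\le C_0\ell^{-3/2}$ for all donors $j\in B$. The complement of $\cE_B$ is negligible. On $\cE_B$ the block succeeds, and
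\begin{equation}\label{close}
|\hat o_i-o_i|\le C\ell^{-2},\qquad|\kappa_j-o_j|\le C\ell^{-3/2}.
\end{equation}
Moreover, $|Eu_i|\le C\delta_B(\alpha)$ for all $i\in B$.
\end{lemma}

\begin{proof}
Lemma~\ref{l3}(c) gives $|E\tilde q_i^{(b)}-q_i|\le C\delta_B(\alpha)=o(\ell^{-2})$. By Lemma~\ref{l3}(a) and Hoeffding's inequality, the event $|\tilde q_i^{(b)}-E\tilde q_i^{(b)}|>\ell^{-2}$ is negligible. Truncation thus acts only on a negligible event, and $|E\hat q_i^{(b)}-q_i|\le C\delta_B(\alpha)$ as well.

Let $\Psi(t)=\sum_{k=1}^{K-2}\prod_{l\le k}(1-t_l)$. It is affine in each coordinate, and on $[\eta/2,1]^{K-2}$ it satisfies
\begin{equation}\label{der}
|\partial_l\Psi|\le(2/\eta)(1-\eta/2)^{l-1}.
\end{equation}
It is therefore Lipschitz there in the maximum norm, with constant $4/\eta^2$. Also $|\Psi(q_i,\dots,q_i)-o_i|\le Ce^{-c\ell^2}$. This proves the first bound in \eqref{close}.

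Different folds are independent, so for $i\in F_a$,
\[
E\hat o_i=\Psi\bigl(E\hat q_i^{(a+1)},\dots,E\hat q_i^{(a+K-2)}\bigr)=o_i+O\{\delta_B(\alpha)\}.
\]
Since $A_i$ is independent of $\hat o_i$, we get $Eu_i=q_i(o_i-E\hat o_i)$, which proves the last claim.

Finally, for $j\in T_a$,
\[
c_j=\sum_{i\in F_{a+1}}H^{T_a}_{ij}(1-A_i/q_i)-\sum_{i\in F_{a+1}}H^{T_a}_{ij}A_i(\hat o_i-o_i).
\]
Condition on treatments in $F_a$ for which \eqref{don} holds. By Lemma~\ref{l3}(a) and Hoeffding's inequality, the first sum is at most $\ell^{-2}$ in absolute value outside a negligible event. When the first bound in \eqref{close} holds, the second sum is at most $C\sqrt\ell\,\ell^{-2}$. This bounds $c_j$ and gives the second part of \eqref{close}. Since $o_j\ge\eta$, all multipliers exceed $\eta/2$. The sets $T_a$ are nonempty by \eqref{don}.
\end{proof}

For a function $g$, define the imbalance of the block by
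\[
I_B(g)=\sum_{j\in B:\,A_j=1}\kappa_jg_j-\sum_{i\in B}(1-A_i)g_i ,
\]
whether or not the block succeeds. Empty sums are zero. Substituting \eqref{odds} and \eqref{kappa} gives
\begin{equation}\label{key}
I_B(g)=-\sum_{i\in B}u_i\rho_i(g),\qquad
\rho_i(g)=g_i-\sum_{j\in T_{a-1}}H^{T_{a-1}}_{ij}g_j\quad(i\in F_a).
\end{equation}
In a successful block $\rho_i(1)=0$, so the multipliers sum to the number of recipients. We always have $|u_i|\le K$ and $|\rho_i(g)|\le N^C\|g\|_\infty$.

\begin{lemma}\label{l5}
\begin{itemize}
\item[(a)] If $g\in\cH^\gamma$, then $|EI_B(g)|\le C\ell|B|(h_B^{\alpha+\gamma}+N^{-1})$.
\item[(b)] If $g\in\cH^s$ with $0<s\le r+1$, then $\Var I_B(g)\le N^{-c}$, where $c>0$ may depend on $s$.
\item[(c)] For every bounded $g$, $\Var I_B(g)\le C\sum_{i\in B}g_i^2+C|B|\ell^{-2}\|g\|_\infty^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $i\in F_a$, the variable $\rho_i(g)$ depends only on the treatments in $F_{a-1}$. The variable $u_i$ depends only on those in $F_a,\dots,F_{a+K-2}$. The two are therefore independent. Lemmas \ref{l2} and \ref{l3}(c) give $|E\rho_i(g)|\le C\delta_B(\gamma)$, and Lemma~\ref{l4} gives $|Eu_i|\le C\delta_B(\alpha)$. Multiply these bounds and sum over $i$ in \eqref{key}.

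(b) On $\cE_B$ we have $|I_B(g)|\le Cn_*\delta_B(s)$, and the complement of $\cE_B$ is negligible.

(c) Let $\Delta_k$ denote the value at $A_k=1$ minus the value at $A_k=0$. The Efron--Stein inequality gives $\Var I_B(g)\le\sum_{k\in B}E\{\Delta_kI_B(g)\}^2$. Flipping one coordinate changes the probability of a treatment vector by a factor of at most $1/\eta$. Outside a negligible event, the treatment vector and all its single flips thus lie in $\cE_B$. We work on this event and write $\rho_i=\rho_i(g)$.

Let $k\in F_b$. In each product $u_i\rho_i$, at most one factor depends on $A_k$. Hence $\Delta_kI_B(g)$ is the sum of three terms.

The units of $F_b$ contribute $(1+\hat o_k)\rho_k$. The sum of squares over $k\in B$ is at most $C\sum_{i\in B}\rho_i^2$.

The units of $F_{b-1},\dots,F_{b-(K-2)}$ contribute
\[
\sum_{l=1}^{K-2}\sum_{i\in F_{b-l}}A_i\rho_i\,(\partial_l\Psi)_i\,H^{F_b}_{ik}.
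\]
Here $(\partial_l\Psi)_i$ is evaluated at the arguments that define $\hat o_i$. It involves no treatment in $F_b$, so it is the same for all $k\in F_b$. By \eqref{der} and Lemma~\ref{l3}(b), the Euclidean norm of this contribution over $k\in F_b$ is at most $C\sum_l(1-\eta/2)^l(\sum_{i\in F_{b-l}}\rho_i^2)^{1/2}$. By the Cauchy--Schwarz inequality, the sum of squares over all $k\in B$ is again at most $C\sum_{i\in B}\rho_i^2$.

For the units of $F_{b+1}$, put $S=T_b\setminus\{k\}$ and $\theta_S=G_S^{-1}\sum_{j\in S}\phi_jg_j$. The normal equations give
\[
\theta_{S\cup\{k\}}-\theta_S=G_{S\cup\{k\}}^{-1}\phi_k(g_k-\phi_k^\top\theta_S).
\]
These units therefore contribute $c_k(g_k-\phi_k^\top\theta_S)$, with $c_k$ evaluated at $A_k=1$. By the definition of $\cE_B$ and Lemma~\ref{l3}(a), this is at most $C\ell^{-3/2}\sqrt\ell\,\|g\|_\infty$ in absolute value.

Lemma~\ref{l3}(b) gives $\sum_{i\in B}\rho_i^2\le C\sum_{i\in B}g_i^2$. Adding the three bounds proves (c).
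\end{proof}

\subsection*{Proof of Theorem \ref{t1}:}

Here constants depend only on $d$. Let $A_i=1-W_i$, and define
\[
Q(g)=\frac1N\sum_jA_j(1+U_j)g(X_j),\qquad b(\beta,g)=E_\beta Q(g)-Eg(X).
\]
The weights do not use the outcomes, so $E\hat\tau-\tau=-b(\beta,\mu_0)$.

Given the covariates and the random numbers, the expectation of $Q(g)$ is multilinear in the probabilities $1-p(X_l)$. Put $v_l=p(X_l)\{1-p(X_l)\}\ge c$ and $X_{l0}=1$, and let $\Delta_l$ be as above. Differentiation gives
\[
\partial_{\beta_k}b(\beta,g)=-\sum_{l=1}^NE\{v_lX_{lk}\Delta_lQ(g)\},\qquad k=0,\dots,d .
\]

Given the covariates, there is no control other than $l$ with probability at most $e^{-cN}$. This case contributes $O(Ne^{-cN})$ to the sum. Otherwise the weights $A_j(1+U_j)$ add up to $N$ for both values of $A_l$. For $j\ne l$ let $\lambda_{lj}=-A_j\Delta_lU_j$, which is nonnegative by monotonicity. The total weight lost by the other controls equals the weight gained by $l$. Therefore
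\[
\sum_{j\ne l}\lambda_{lj}\ge1,\qquad N\Delta_lQ(g)=\sum_{j\ne l}\lambda_{lj}\{g(X_l)-g(X_j)\}.
\]
The identity $x^\top(x-y)-(\|x\|^2-\|y\|^2)/2=\|x-y\|^2/2$ now yields
\[
\partial_{\beta_0}b(\beta,\|x\|^2/2)-\sum_{k=1}^d\partial_{\beta_k}b(\beta,x_k)
=\frac1{2N}\sum_lE\Bigl\{v_l\sum_{j\ne l}\lambda_{lj}\|X_l-X_j\|^2\Bigr\}+O(Ne^{-cN}).
\]
A union bound shows that $\min_{j\ne l}\|X_l-X_j\|\ge cN^{-1/d}$ with probability at least $1/2$. The right side is thus at least $cN^{-2/d}$ for every $\beta$.

Average over $\beta\in[-1,1]^{d+1}$. By the fundamental theorem of calculus, each of the $d+1$ derivatives on the left has average at most $\max_{\beta,g}|b(\beta,g)|$ in absolute value. Hence this maximum is at least $cN^{-2/d}/(d+1)$. \qed

\subsection*{Proof of Theorem \ref{t2}:}

Let $\cE$ be the event that \eqref{fold} and all the events $\cE_B$, for both arms, hold. It is determined by the covariates, labels and treatments, and its complement is negligible. Given these variables, each $\hat Y_i(w)-\psi_{w,i}$ has a bounded second moment, because $\hat Y_i(w)$ is zero or a convex combination of outcomes. Thus $E(R_w^2\mathbf 1_{\cE^c})\le Ce^{-c\ell^2}$.

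Write $\varepsilon_i=Y_i-\mu_{W_i}(X_i)$. On $\cE$ the multipliers of a block sum to its number of recipients, so $\sum_{i\in B}\hat Y_i(w)=\sum_{j\in B}A_j(1+\kappa_j)Y_j$. Since $1+o_j=1/q_j$,
\begin{equation}\label{dec}
NR_w=\sum_BI_B(\mu_w)+\sum_B\sum_{j\in B}A_j(\kappa_j-o_j)\varepsilon_j+\sum_{i\text{ leftover}}\{\hat Y_i(w)-\psi_{w,i}\}.
\end{equation}
The errors are conditionally independent and centered. By \eqref{close}, the second term has $L^2$ norm at most $C\sqrt N\ell^{-3/2}$ on $\cE$. By Lemma~\ref{l1}, the third has $L^2$ norm at most $C\ell^9N^{1/4}$.

For the first term, condition on covariates and labels satisfying \eqref{fold}. The variables $I_B(\mu_w)$ are then independent. By Lemma~\ref{l5}(a) and \eqref{sum},
\[
\Bigl|\sum_BEI_B(\mu_w)\Bigr|\le C\ell^{11}\{N^{1-(\alpha+\gamma)/d_0}+1\}.
\]
If $\gamma>0$, Lemma~\ref{l5}(b) bounds the sum of the conditional variances by $N^{1-c}$. This proves (i). If $\gamma=0$, Lemma~\ref{l5}(c) bounds it by $CN$, which proves the first claim of (ii).

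For the second claim, fix the law and $\epsilon>0$. Choose a Lipschitz function $g$ with $|g|\le L$ and $E\{\mu_w(X)-g(X)\}^2\le\epsilon$. Apply Lemma~\ref{l5}(b) to a constant multiple of $g$, and Lemma~\ref{l5}(c) to $\mu_w-g$. The expected sum of the conditional variances of $I_B(\mu_w)$ is then at most $C\epsilon N+o(N)$. Since $\epsilon$ is arbitrary, it is $o(N)$. When $\alpha>d_0/2$, the conditional mean above and the last two terms of \eqref{dec} are $o(\sqrt N)$ in $L^2$. \qed

\subsection*{Proof of Theorem \ref{t3}:}

Since $\hat Y_i(0)=Y_i$ for controls, we have, whenever both arms are nonempty,
\begin{align*}
\hat\tau-\tau&=\frac1N\sum_i(\psi_{1,i}-\psi_{0,i}-\tau)+R_1-R_0,\\
\hat\pi(\hat\tau_t-\tau_t)&=\frac1N\sum_i(Y_i-\psi_{0,i}-\tau_tW_i)-R_0 .
\end{align*}
The first summand is the efficient influence function of the ATE, and the second is $\pi$ times that of the ATT. They have mean zero and variances $V$ and $\pi^2V_t$. By Assumption~\ref{a1}, these variances are bounded below and the fourth moments are bounded above, uniformly over the class. The Berry--Esseen theorem therefore applies uniformly. Also $\hat\pi/\pi\to1$ in probability uniformly. By Theorem~\ref{t2}, $\sqrt NR_w\to0$ in probability, uniformly if $\gamma>0$. The result follows. \qed

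\subsection*{Proof of Theorem \ref{t4}:}

We compare two mixtures, in the manner of Robins et al.\ (2009). Fix $\epsilon\in(0,1)$. Choose even integers $n=n_N$ such that $k=n^{d_0}/2$ satisfies $N/k\to\epsilon$. Let $X$ be uniform on a regular grid of $2k$ points, with spacing $1/n$, in $[0,1]^{d_0}\times\{0\}^{d-d_0}$.

Split the grid into $k$ pairs, and mark the two points of each pair by $S=1$ and $S=-1$. Give each pair an independent uniform sign $\zeta$, and set $s(x)=\zeta S$ on the grid. Extend $s$ to the cube by disjoint smooth bumps, so that $|s|\le1$ and its derivatives of order $j$ are $O(n^j)$. Put $a=c_0n^{\gamma-d_0/2}$ and $b=c_0n^{-\gamma}$, so that $a\le c_0n^{-\alpha}$. For $\theta=\pm1$, let the potential outcomes take values $\pm1$, independently of $W$ given $X$, with
\[
p=\tfrac12(1-as),\qquad\mu_0=\theta b(s-a),\qquad\mu_1=0 .
\]
For a small $c_0\le1/4$ that does not depend on $\epsilon$, all these laws lie in $\cP(\alpha,\gamma,d_0)$. Since $Es(X)=0$ and $s(X)^2=1$, we have $\tau=\theta ab$ and $\tau_t=2\theta ab$. Moreover $\sqrt Nab\to c_0^2\sqrt{\epsilon/2}$. Let $M_\theta$ be the law of the sample, averaged over the signs.

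Condition on the pair into which each observation falls. This allocation has the same law under $M_1$ and $M_{-1}$, and given it, different pairs are independent. Within a pair, the density of $(S,W,Y)$ relative to the uniform law on its eight values is
\[
1+\zeta\{aZ+\theta b(1-a^2)Z'\},\qquad Z=S(1-2W),\quad Z'=S(1-W)Y .
\]
Under the uniform law, $1$, $Z$ and $Z'$ are orthogonal and bounded by one.

Let $f_\theta$ be the mixture density of $\nu$ observations in one pair. Then $f_\theta\ge2^{-\nu}$. On expanding the product, only terms with an odd number of factors $Z$ and an odd number of factors $Z'$ remain in $f_1-f_{-1}$. These terms are orthogonal, so
\[
\int\frac{(f_1-f_{-1})^2}{f_{-1}}\le2^\nu\cdot4\nu(\nu-1)a^2b^2(1+a^2+b^2)^\nu\le4\nu(\nu-1)3^\nu a^2b^2 .
\]
The left side bounds the Kullback--Leibler divergence for the pair. For $\nu\sim\operatorname{Bin}(N,1/k)$ we have $E\{\nu(\nu-1)3^\nu\}\le9(N/k)^2e^{2N/k}$. Since $a^2b^2=c_0^4/(2k)$, summing over the pairs gives $\mathrm{KL}(M_1,M_{-1})\le C\epsilon^2$ for large $N$. By Pinsker's inequality, the total variation distance is at most $C\epsilon$.

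Suppose that an estimator $\tilde\tau$ had either of the uniform normal limits. The variances $V$ and $V_t$ are bounded over the class, so
\[
M_1(\tilde\tau>0)\ge\tfrac12+c\sqrt\epsilon-o(1),\qquad M_{-1}(\tilde\tau>0)\le\tfrac12-c\sqrt\epsilon+o(1).
\]
Hence $2c\sqrt\epsilon\le C\epsilon$, with constants that do not depend on $\epsilon$. This is false for small $\epsilon$. \qed

\subsection*{Proof of Propositions \ref{p1} and \ref{p2}:}

We work on $\cE$. Part (i) of Proposition~\ref{p1} follows from Lemmas \ref{l1} and \ref{l4}. Part (ii) follows from \eqref{close}, because $o_j\ge\eta$ and $o_j$ varies by at most $N^{-c}$ within a block. For part (iii), a match inside $B$ has length at most $\sqrt d\,h_B$, and any match has length at most $\sqrt d$. Now use \eqref{sum} with $s=1$ and the bound on the number of leftover units.

For Proposition~\ref{p2}, it suffices to show that $N^{-1}\sum_i(\hat\psi_{w,i}-\psi_{w,i})^2\to0$ in probability, uniformly if $\gamma>0$. The claim then follows from the triangle inequality, the consistency of $\hat\tau$, $\hat\tau_t$ and $\hat\pi$, and Chebyshev's inequality for the squared influence functions.

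The leftover units contribute $O(\ell^9N^{-3/4})$ in expectation. For $i\in B$,
\[
\hat\psi_{w,i}-\psi_{w,i}=\{1-A_i(1+\kappa_i)\}\{\hat m_{w,B}-\mu_w(X_i)\}+A_i(\kappa_i-o_i)\varepsilon_i .
\]
By \eqref{close}, the first factor in braces is bounded and the last term has second moment $O(\ell^{-3})$. By \eqref{don}, the block has at least $\eta|B|/4$ donors, so each weight in \eqref{imp} is at most $C/|B|$. Given the covariates, labels and treatments, Jensen's inequality gives
\[
E\sum_{i\in B}\{\hat m_{w,B}-\mu_w(X_i)\}^2\le C+\frac C{|B|}\sum_{i,j\in B}\{\mu_w(X_i)-\mu_w(X_j)\}^2 .
\]
Sum over the at most $N/m$ blocks and divide by $N$. The first term becomes $O(1/m)$. The second becomes $O(N^{-c})$ if $\gamma>0$. If $\gamma=0$, the Lipschitz approximation in the proof of Theorem~\ref{t2} bounds its expectation by $C\epsilon+o(1)$ for every $\epsilon>0$. \qed

\end{document}
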